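# Tensor Reduction Error Analysis for N Images – Hardness at N = 2 and an Error Ratio Below Two

Claude

*Autonomous unpublished manuscript*

## Abstract

D-1 factorization (GLRAM, 2DSVD) compresses $N$ images with one shared pair of subspaces. For one image, the Eckart–Young theorem gives the optimum. For more images, the eigenvalue bounds of Ding, Huang and Luo locate the optimal squared error within a factor of 2, and the standard algorithms can lose this whole factor. We study how the attainable error ratio depends on $N$ when the subspace sizes are part of the input.

We give a deterministic polynomial-time algorithm with ratio $2-1/(10N)$ that keeps the prescribed subspace sizes. We prove that, already for two images, it is NP-hard to approximate the optimal error within some absolute constant factor greater than 1. The same holds for the smallest common subspace size that meets a given error tolerance. Finally, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $2-C/\sqrt N$ for any large fixed $N$, where $C$ is an absolute constant. Under these assumptions the best attainable ratio is $2-N^{-\Theta(1)}$.

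## 1. Introduction

Image and video collections are often compressed along their spatial and temporal indices while the data index is left alone. Every item then keeps its own small core for retrieval and classification. For images this is the GLRAM model of Ye [22] and the 2DSVD model of Ding and Ye [6]. Ding, Huang and Luo [5] called the general scheme D-1 factorization. They sought an analogue of the Eckart–Young theorem [7], from which the optimal error and the required subspace sizes could be read.

For images, their upper and lower bounds differ by at most a factor of 2. This is also the guarantee of high order SVD (HOSVD) [4] and its sequential version [20] when two indices are compressed. Fahrbach and Ghadiri [8] showed that the classical guarantees of HOSVD-type methods are tight. Ratio $1+\epsilon$ can be reached with larger subspaces, or in time exponential in the subspace sizes [15, 18].

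The hardness results of [11, 15] concern rank-one approximation and need the number $N$ of images to grow. For fixed $N$, the rank-one problem is a search over a sphere of fixed dimension. These results therefore leave room for an Eckart–Young theorem for few images, such as a stereo pair or three color channels. Two images are the most promising case, because a pair of matrices has a Kronecker canonical form, from which even its tensor rank can be found [12]. To our knowledge, neither a hardness result nor a polynomial-time ratio below 2 was known for any fixed $N\ge2$ with unrestricted subspace sizes.

This paper makes three contributions.

1) We give an exchange algorithm whose squared error is at most $2-1/(10N)$ times the optimum (Theorem 1). It also improves the factor 3 for the 3D and 4D factorizations of [5], by an amount that depends on the subspace sizes and on $N$ (Corollary 4).

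2) We prove that efficient exact error analysis stops at one image, unless P = NP. For two sparse integer images, the optimal error and the required subspace size are both NP-hard to approximate within an absolute constant factor $1+\epsilon_0$ (Theorem 5).

3) Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that no polynomial-time algorithm improves on the factor 2 by more than $O(1/\sqrt N)$ (Theorem 9). The gap between $1/N$ and $1/\sqrt N$ remains open.

## 2. Error analysis of D-1 factorization

Matrices are real, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{op}$ is the spectral norm. Projectors are orthogonal. As is usual for SVD-based methods, we count an eigendecomposition as an exact polynomial-time step.

### 2.1. The eigenvalue bounds

The input is $X=\{X_1,\dots,X_N\}$, where each image has size $n_1\times n_2$, together with subspace sizes $k_1,k_2$. The D-1 factorization solves

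$$J^{opt}=\min_{U,V,M_\ell}\ \sum_{\ell=1}^N\|X_\ell-UM_\ell V^T\|^2,$$

where $U$ and $V$ have $k_1$ and $k_2$ orthonormal columns. The best cores are $M_\ell=U^TX_\ell V$.

We describe a solution by what it discards. Let $P=I-UU^T$ and $Q=I-VV^T$, of ranks $m_1=n_1-k_1$ and $m_2=n_2-k_2$. Write $\|AXB\|^2=\sum_\ell\|AX_\ell B\|^2$, and put

$$F=\sum_\ell X_\ell X_\ell^T,\qquad G=\sum_\ell X_\ell^TX_\ell .$$

The error is

$$J(P,Q)=\sum_\ell\|PX_\ell+X_\ell Q-PX_\ell Q\|^2=\operatorname{tr}PF+\operatorname{tr}QG-\|PXQ\|^2. \tag{1}$$

Each of $\operatorname{tr}PF$, $\operatorname{tr}QG$ and $\|PXQ\|^2$ is at most $J(P,Q)$.

Let $\lambda_i^F$ and $\lambda_i^G$ be the eigenvalues in decreasing order, and define

$$T_s=\sum_{i>k_1+s}\lambda_i^F+\sum_{i>k_2+s}\lambda_i^G,\qquad T=T_0 .$$

Let $\Pi_1$ and $\Pi_2$ project onto the leading $k_1$ eigenvectors of $F$ and the leading $k_2$ eigenvectors of $G$. The 2DSVD solution is $P_0=I-\Pi_1$, $Q_0=I-\Pi_2$. Eq. (1) gives

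$$T/2\le J^{opt}\le J(P_0,Q_0)\le T. \tag{2}$$

For fixed $P$, the best $Q$ is given by the trailing eigenvectors of $\sum_\ell X_\ell^T(I-P)X_\ell$, and symmetrically for fixed $Q$. The procedure of [5] takes $P_0$ and then the best $Q$. The iteration of [22] continues to alternate.

**Remark 1.** These methods can lose a factor arbitrarily close to 2 on two images. In the spirit of [8], take

$$X_1=\operatorname{diag}(2,0,a),\qquad X_2=e_1e_2^T+e_2e_1^T,\qquad k_1=k_2=2,$$

with $a>1$ close to 1. Then $P_0=Q_0=e_2e_2^T$ is a fixed point of the iteration and has error 2. Discarding $e_3$ on both sides has error $a^2$.

### 2.2. Exchange algorithm

The loss comes from the last term of Eq. (1), which rewards discarded rows and columns that overlap. We look for retained directions that overlap in a single image and exchange them for the best discarded eigenvectors. For unit vectors $u,v$, define

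$$\phi_\ell(u,v)=(u^TX_\ell v)^2-u^TFu-v^TGv .$$

Let $h=\min(k_1,k_2,m_1,m_2)$. If $h=0$ or $T=0$, then $(P_0,Q_0)$ is optimal. Otherwise fix $0<\epsilon<1$, set $\xi=\epsilon T/(2h)$, and proceed as follows.

**Step-1.** List two candidates: $P_0$ with its best $Q$, and $Q_0$ with its best $P$.

**Step-2.** For each image $\ell$, choose pairs $(u_j,v_j)$, $j=1,\dots,h$, in order. The pair $(u_j,v_j)$ maximizes $\phi_\ell$, to the accuracy of Proposition 2 below, over unit vectors satisfying

$$u\in\operatorname{range}\Pi_1,\quad u\perp u_1,\dots,u_{j-1},\qquad v\in\operatorname{range}\Pi_2,\quad v\perp v_1,\dots,v_{j-1}. \tag{3}$$

**Step-3.** For each $\ell$ and each $s=0,\dots,h$, list the following candidate. The projector $P$ discards $u_1,\dots,u_s$ and the eigenvectors of $F$ with index above $k_1+s$. The projector $Q$ discards $v_1,\dots,v_s$ and the eigenvectors of $G$ with index above $k_2+s$.

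Every candidate has ranks exactly $m_1,m_2$. We return the candidate of least error and call this error $J^{alg}$.

### 2.3. Error bound

**Theorem 1.** *The exchange algorithm is deterministic, runs in time polynomial in the input size and $1/\epsilon$, and satisfies*

$$J^{alg}\le\Big(2-\frac1{(\sqrt{3N}+2)^2}+\epsilon\Big)J^{opt}.$$

*In particular, ratio $2-1/(10N)$ is attainable in polynomial time for all $N,k_1,k_2$.*

The proof has three parts.

**A) Finding one pair.**

**Proposition 2.** *Let $\omega$ be the maximum of $\phi_\ell(u,v)$ over unit vectors in two given nonzero subspaces. In time polynomial in the input size and $T/\xi$, we can find a feasible pair whose value is at least $\omega-\xi$ whenever $\omega\ge-T$.*

*Proof.* Both $u^TFu$ and $v^TGv$ are at least $(u^TX_\ell v)^2$, so $\phi_\ell(u,v)\le-(u^TX_\ell v)^2$. If $\omega\ge-T$, a maximizer therefore has $|u^TX_\ell v|\le\sqrt T$. For real $t$,

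$$2t\,u^TX_\ell v-t^2-u^TFu-v^TGv=\phi_\ell(u,v)-(u^TX_\ell v-t)^2 .$$

It suffices to maximize the left side within $\xi/2$ for every $t$ in a grid of spacing $\sqrt{\xi/2}$ on $[-\sqrt T,\sqrt T]$.

For fixed $t$, the left side is a constant plus a quadratic form in $z=(u,v)$. Work in orthonormal coordinates of the two subspaces. Relax $zz^T$ to a matrix $Z\succeq0$ whose two diagonal blocks each have trace 1. This is a semidefinite program, and the rotation argument of [19] rounds it without loss, as follows.

Write $Z=\sum_i z_iz_i^T$ with $z_i=(a_i,b_i)$. The imbalances $\|a_i\|^2-\|b_i\|^2$ sum to zero. If two have opposite signs, a plane rotation of the two vectors preserves $Z$ and makes one imbalance zero. Repeating this makes all of them zero. Then $Z$ is a convex combination of matrices $zz^T$ coming from unit pairs, and we take the best of these pairs. □

**B) The gain from one image.** Fix an optimal solution $(P^*,Q^*)$, and put

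$$S^*=\operatorname{tr}P^*F+\operatorname{tr}Q^*G .$$

**Proposition 3.** *For every $\ell$,*

$$J^{alg}\le S^*-\tfrac13\|P^*\Pi_1X_\ell\Pi_2Q^*\|^2+h\xi .$$

*Proof.* Let $\omega_j$ be the exact maximum of $\phi_\ell$ subject to (3), given the pairs actually chosen earlier. Let $d_j=\lambda^F_{k_1+j}+\lambda^G_{k_2+j}$ for $0\le j\le h$. Both sequences are nonincreasing. Hence the indices $1\le j\le h$ with $\omega_j+d_j>0$ are $1,\dots,s$ for some $s\ge0$.

For these indices $\omega_j>-d_j\ge-T$, so Proposition 2 applies. The candidate with $s$ exchanges has $\|PXQ\|^2\ge\sum_{j\le s}(u_j^TX_\ell v_j)^2$. Eq. (1) gives

$$J^{alg}\le T_s-\sum_{j\le s}\omega_j+h\xi. \tag{4}$$

*Thresholds.* Put $\tau=\min(d_s,-\omega_{s+1})$ if $s<h$, and $\tau=d_s$ if $s=h$. Then $\omega_j+\tau\ge0$ for $j\le s$, and $\omega_j+\tau\le0$ for $s<j\le h$.

If $s<h$, we also have $d_{s+1}\le\tau\le d_s$. In both cases we can write $\tau=\tau_1+\tau_2$ so that the first $k_1+s$ eigenvalues of $F$ are at least $\tau_1$ and the others are at most $\tau_1$, and likewise for $G$, $k_2+s$ and $\tau_2$. The matrices

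$$\tilde F=\Pi_1(F-\tau_1I)\Pi_1,\qquad \tilde G=\Pi_2(G-\tau_2I)\Pi_2$$

are then positive semidefinite. Put $\rho=\operatorname{tr}P^*\tilde F+\operatorname{tr}Q^*\tilde G$.

Let $p_i\in[0,1]$ be the diagonal entries of $P^*$ in the eigenbasis of $F$. Then

$$\operatorname{tr}P^*F=m_1\tau_1+\operatorname{tr}P^*\tilde F+\sum_{i>k_1}(\lambda_i^F-\tau_1)p_i\ \ge\ s\tau_1+\operatorname{tr}P^*\tilde F+\sum_{i>k_1+s}\lambda_i^F .$$

Adding the same inequality for $G$ yields

$$S^*\ge T_s+s\tau+\rho. \tag{5}$$

*Dimension count.* Take the SVD

$$P^*\Pi_1X_\ell\Pi_2Q^*=\sum_{i=1}^r\sigma_ia_ib_i^T,\qquad \sigma_1\ge\dots\ge\sigma_r>0 .$$

Here $r\le h$, $a_i\in\operatorname{range}P^*$ and $b_i\in\operatorname{range}Q^*$. For $x\in\mathbb R^r$, let

$$u(x)=\Pi_1\sum_ix_ia_i,\qquad v(x)=\Pi_2\sum_ix_ib_i .$$

Then $u(x)^TX_\ell v(x)=\sum_i\sigma_ix_i^2$. The quadratic form

$$x^TKx=u(x)^T\tilde Fu(x)+v(x)^T\tilde Gv(x)$$

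is positive semidefinite and has trace at most $\rho$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues.

Suppose $3j-2\le r$. Require $u(x)\perp u_1,\dots,u_{j-1}$ and $v(x)\perp v_1,\dots,v_{j-1}$. Also require $x$ to be orthogonal to the leading $j-1$ eigenvectors of $K$. These are $3j-3$ linear conditions, so some unit vector $x$ supported on the first $3j-2$ coordinates satisfies them. For this vector,

$$u(x)^TX_\ell v(x)\ge\sigma_{3j-2},\qquad x^TKx\le\kappa_j .$$

The numbers $\alpha=\|u(x)\|^2$ and $\beta=\|v(x)\|^2$ lie in $(0,1]$. The normalized pair satisfies (3), so

$$\alpha\beta(\omega_j+\tau)\ge\big(u(x)^TX_\ell v(x)\big)^2-\beta\,u(x)^T\tilde Fu(x)-\alpha\,v(x)^T\tilde Gv(x)\ge\sigma_{3j-2}^2-\kappa_j .$$

Thus $\max(\omega_j+\tau,0)\ge\sigma_{3j-2}^2-\kappa_j$. Summing over these $j$ gives

$$\sum_{j\le s}(\omega_j+\tau)=\sum_{j\le h}\max(\omega_j+\tau,0)\ge\frac13\sum_i\sigma_i^2-\rho. \tag{6}$$

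Eqs. (4), (5) and (6) prove the proposition. □

**C) Proof of Theorem 1.** Put $\gamma=S^*-J^{alg}+h\xi$. Summing Proposition 3 over the images gives

$$\|P^*\Pi_1X\Pi_2Q^*\|^2\le3N\gamma .$$

The reflection $R=2\Pi_1-I$ commutes with $F$. By Step-1, $J^{alg}$ is at most each of $J(P_0,Q^*)$, $J(P^*,Q_0)$ and $J(RP^*R,Q_0)$. For each of these three pairs, the two traces in Eq. (1) sum to at most $S^*$. Therefore

$$\|P_0XQ^*\|^2\le\gamma,\qquad \|P^*XQ_0\|^2\le\gamma,\qquad \|P^*RXQ_0\|^2\le\gamma .$$

Now use the decomposition

$$X_\ell=\Pi_1X_\ell\Pi_2+P_0X_\ell+\tfrac12(I+R)X_\ell Q_0 .$$

Multiply it by $P^*$ on the left and $Q^*$ on the right. The triangle inequality gives

$$\|P^*XQ^*\|\le(\sqrt{3N}+2)\sqrt\gamma .$$

Since $S^*=J^{opt}+\|P^*XQ^*\|^2$, we obtain

$$J^{alg}\le J^{opt}+\Big(1-\frac1{(\sqrt{3N}+2)^2}\Big)\|P^*XQ^*\|^2+h\xi .$$

Finally, $\|P^*XQ^*\|^2\le J^{opt}$, and $h\xi\le\epsilon J^{opt}$ by Eq. (2). This proves the error bound.

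The algorithm solves $O(Nh^{3/2}\epsilon^{-1/2})$ semidefinite programs of order at most $k_1+k_2$, each with two constraints. For $N\ge2$ we have $(\sqrt{3N}+2)^2\le9.9N$, so $\epsilon=1/(1000N)$ gives ratio $2-1/(10N)$. For $N=1$ the SVD is optimal. □

### 2.4. 3D and 4D tensors

Now let the data be $N$ tensors of order 3, compressed with shared subspaces of sizes $k_1,k_2,k_3$. This is the objective $J_5$ of [5]. For $N=1$ it is the Tucker objective $J_1$. The classical ratio for both is 3.

**Corollary 4.** *For this problem, ratio $3-1/(10N\min_i k_i)$ is attainable in polynomial time.*

*Proof.* Suppose $k_3$ is smallest. Compress the third index with the leading eigenvectors of its covariance matrix. By the Eckart–Young theorem, this costs at most the optimal error.

The compressed data consist of $Nk_3$ images. Their optimal two-sided error is also at most the original optimum, as is seen by using the first two factors of an optimal solution. Apply Theorem 1 to these images. The two residuals are orthogonal, so their squared norms add. □

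## 3. Hardness for two images

Write $J^{opt}(k)$ for the optimum with $k_1=k_2=k$. Call a matrix *$\beta$-bounded* if its entries are integers and their absolute values sum to at most $\beta$ in every row and column. Such a matrix has spectral norm at most $\beta$.

**Theorem 5.** *There are absolute constants $\epsilon_0>0$ and $\beta$ for which the following problem is NP-hard. Given two square $\beta$-bounded images, a size $k$ and a tolerance $\delta$, distinguish between*

- *$J^{opt}(k)\le\delta$, and*
- *$J^{opt}(k')>(1+\epsilon_0)\delta$ for every size $k'\le(1+\epsilon_0)k$.*

**Remark 2.** Adding zero images extends the theorem to every fixed $N\ge2$. The theorem also says that best multilinear rank-$(k,k,2)$ approximation of $n\times n\times2$ tensors has no polynomial-time approximation scheme unless P = NP.

**Remark 3.** In [5, §3.7], error bounds are used to choose subspace sizes for a given tolerance. By Theorem 5, the smallest sufficient $k$ is NP-hard to approximate within $1+\epsilon_0$, even if the tolerance may be exceeded by the same factor.

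The proof passes through two auxiliary problems. Write $[P,M]=PM-MP$. For $n\times n$ matrices, with $L$ symmetric, define

$$J_a(P)=\sum_{i=1}^r\|[P,M_i]\|^2+\operatorname{tr}PL,$$

$$J_b(P,Q)=\|PA-AQ\|^2+\|PB-BQ\|^2+\operatorname{tr}PL .$$

Both are minimized over projectors of one prescribed rank $m$. We reduce maximum cut to $J_a$, then $J_a$ to $J_b$, and then $J_b$ to $J$. All weights must stay bounded as the dimension grows, since otherwise the relative gap would vanish.

We use two elementary facts. First, a nearest rank-$m$ projector to a symmetric matrix is given by its leading $m$ eigenvectors. Second, if two matrices have norm $O(\sqrt n)$ and differ by $O(\sqrt n/w)$, then their squared norms differ by $O(n/w)$.

### 3.1. From cuts to sixteen matrices

For a graph $\Gamma$, let $\operatorname{uncut}(\Gamma)$ be the least number of edges left uncut by a bipartition.

**Proposition 6.** *Fix $\epsilon>0$. From a graph $\Gamma$ with $\nu$ vertices and maximum degree at most 3, we can construct in polynomial time an instance of $J_a$ with $r=16$, dimension $n=2\nu\Delta$ for an integer $\Delta$, and rank $m=n/2$, together with a number $c_1=O(n)$, such that*

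$$\Big|J_a^{opt}-c_1-\tfrac{36}{25}\Delta\operatorname{uncut}(\Gamma)\Big|\le\epsilon n .$$

*All matrices are $\beta$-bounded. The constant $\beta$ and the constant in $O(n)$ depend only on $\epsilon$.*

*Proof.* Let $w$ be a large integer, to be chosen in terms of $\epsilon$. In this proof the constants in $O(\cdot)$ are absolute.

**A) Twelve matrices that separate the vertices.** The group $\mathcal G=SL_3(\mathbb F_2[x])$ is generated by the twelve elementary matrices $g_1,\dots,g_{12}$ whose off-diagonal entry is $1$ or $x$. It has Kazhdan's property (T) [2, §1.7]. Thus there is an absolute $\kappa>0$ such that, for every vector $z$ in an orthogonal representation of $\mathcal G$,

$$\sum_i\|g_iz-z\|^2\ge\kappa\|z-\bar z\|^2, \tag{7}$$

where $\bar z$ is the projection of $z$ onto the invariant vectors. We apply this to conjugation of matrices, as in the construction of dimension expanders [14].

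Choose the least $e$ such that $2^e\ge w$ and there are at least $\nu$ irreducible polynomials of degree $e$ over $\mathbb F_2$. There are at least $2^e/(2e)$ such polynomials, so $2^e$ is polynomial in $\nu$. Assign distinct ones $f_v$ to the vertices.

The projective plane over the field $K_v=\mathbb F_2[x]/(f_v)$ has $\Delta=4^e+2^e+1\ge w^2$ points. The group $\mathcal G$ permutes the points of each plane. This gives block diagonal permutation matrices $R_1,\dots,R_{12}$ on $\mathbb R^\nu\otimes\mathbb R^\Delta$.

The action on each plane is 2-transitive. For $u\ne v$, the map $\mathcal G\to SL_3(K_u)\times SL_3(K_v)$ is onto, by the Chinese remainder theorem applied to elementary matrices. Hence the action is transitive on pairs consisting of a point of plane $u$ and a point of plane $v$. It follows that the matrices commuting with all $R_i$ are exactly

$$\operatorname{diag}(y)\otimes(I-E)+C\otimes E,\qquad E=\mathbf 1\mathbf 1^T/\Delta .$$

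Let $0\preceq Y\preceq I$. Its projection onto these matrices is an average of conjugates of $Y$. The projection therefore has $y\in[0,1]^\nu$ and $0\preceq C\preceq I$, and it differs from $\operatorname{diag}(y)\otimes I$ by at most $\sqrt\nu\le\sqrt n/w$. By Eq. (7),

$$\|Y-\operatorname{diag}(y)\otimes I\|\le\Big(\frac1\kappa\sum_i\|[Y,R_i]\|^2\Big)^{1/2}+\frac{\sqrt n}{w}. \tag{8}$$

**B) The instance.** Add diagonal entries to the adjacency matrix of $\Gamma$ so that every row sums to 3. By König's theorem, the resulting matrix $\hat A$ is a sum of permutation matrices $\pi_1+\pi_2+\pi_3$. In $2\times2$ block form, with blocks of order $\nu\Delta$, take

$$M_i=\begin{pmatrix}0&\pi_i\otimes I\\ \pi_i\otimes I&0\end{pmatrix}\ (i\le3),\qquad M_{3+i}=w\begin{pmatrix}R_i&0\\0&R_i\end{pmatrix}\ (i\le12),$$

$$M_{16}=5w\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad L=-20w^2\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

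Let $P_{ij}$ be the blocks of $P$. Completing the square gives

$$J_a(P)+4w^2n=\sum_{i=1}^{3}\|[P,M_i]\|^2+\sum_{i=4}^{15}\|[P,M_i]\|^2+50w^2\|P_{12}-\tfrac25I\|^2. \tag{9}$$

For a bipartition $t\in\{\pm1\}^\nu$, let $Z=\operatorname{diag}(t)\otimes I$ and

$$P_t=\begin{pmatrix}\frac12I+\frac3{10}Z&\frac25I\\[2pt]\frac25I&\frac12I-\frac3{10}Z\end{pmatrix}.$$

This is a projector of rank $n/2$. At $P_t$, only the first sum in Eq. (9) can be nonzero. It equals

$$\tfrac{9}{50}\Delta\sum_{u,v}\hat A_{uv}(t_u+t_v)^2=\tfrac{36}{25}\Delta\cdot\#\{\text{edges uncut by }t\}+\tfrac{18}{25}\Delta\operatorname{tr}\hat A\ \le\ 2n. \tag{10}$$

Set $c_1=\frac{18}{25}\Delta\operatorname{tr}\hat A-4w^2n$. This proves the required upper bound on $J_a^{opt}$.

**C) Rounding.** Let $P$ be optimal. By Eq. (10), each of the three terms on the right of Eq. (9) is at most $2n$. Apply Eq. (8) to $P_{11}$ and $P_{22}$. We find $y,z\in[0,1]^\nu$ with $\|P-P'\|=O(\sqrt n/w)$, where

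$$P'=\begin{pmatrix}\operatorname{diag}(y)\otimes I&\frac25I\\[2pt]\frac25I&\operatorname{diag}(z)\otimes I\end{pmatrix}.$$

Since $P^2=P$ and $\|P'\|_{op}\le2$, we also have $\|P'^2-P'\|=O(\sqrt n/w)$. For every vertex $v$, the matrix $P'^2-P'$ contains $\Delta$ copies of each of

$$(y_v-\tfrac15)(y_v-\tfrac45)\qquad\text{and}\qquad\tfrac25(y_v+z_v-1).$$

The first has absolute value at least $\frac3{10}$ times the distance from $y_v$ to $\{\frac15,\frac45\}$. Round each $y_v$ to the nearer of these two values. This defines $t$ with $\|P-P_t\|=O(\sqrt n/w)$.

The first sum in Eq. (9) is therefore at least its value at $P_t$ minus $O(n/w)$. The other terms are nonnegative. Taking $w$ large completes the proof. □

### 3.2. From sixteen matrices to two

Storing many matrices in the blocks of two is a classical device in classification problems [10, 13]. We need a version that is stable under approximation.

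**Proposition 7.** *Fix $r,\beta$ and $\epsilon>0$. From a $\beta$-bounded instance of $J_a$ of dimension $n$, we can construct in polynomial time an instance of $J_b$ of dimension $rn$ with $|J_b^{opt}-J_a^{opt}|\le\epsilon n$. It is $\beta'$-bounded, where $\beta'$ depends only on $r,\beta,\epsilon$.*

*Proof.* Let $w$ be a large integer. Constants in $O(\cdot)$ depend only on $r$ and $\beta$. Let $S$ have identity blocks in positions $(i,i+1)$ and zero blocks elsewhere. Take

$$A=w^2\operatorname{diag}(I,2I,\dots,rI),\qquad B=\operatorname{diag}(M_1,\dots,M_r)+wS,$$

with linear term $\operatorname{diag}(L,0,\dots,0)$ and rank $rm$. The choice $P=Q=I_r\otimes\bar P$ has value $J_a(\bar P)$. Hence $J_b^{opt}\le J_a^{opt}=O(n)$.

Let $(P,Q)$ be optimal. The linear term is at least $-\beta n$, so $\|PA-AQ\|$ and $\|PB-BQ\|$ are $O(\sqrt n)$. Block $(i,j)$ of $PA-AQ$ and the transpose of its block $(j,i)$ are

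$$w^2(jP_{ij}-iQ_{ij})\qquad\text{and}\qquad w^2(iP_{ij}-jQ_{ij}).$$

For $i\ne j$, solving these two relations shows that $P_{ij}$ and $Q_{ij}$ have norm $O(\sqrt n/w^2)$. For $i=j$, the same bound holds for $P_{ii}-Q_{ii}$. Thus $P$ and $Q$ are both within $O(\sqrt n/w^2)$ of $\hat P=\operatorname{diag}(P_{11},\dots,P_{rr})$. Since $\|B\|_{op}=O(w)$,

$$\|(PB-BQ)-[\hat P,B]\|=O(\sqrt n/w). \tag{11}$$

The diagonal blocks of $[\hat P,B]$ are $[P_{ii},M_i]$. Its superdiagonal blocks are $w(P_{ii}-P_{i+1,i+1})$, and they have norm $O(\sqrt n)$. Hence $\|P-I_r\otimes P_{11}\|=O(\sqrt n/w)$.

Let $\bar P$ project onto the leading $m$ eigenvectors of $P_{11}$. Then $I_r\otimes\bar P$ is a nearest rank-$rm$ projector to $I_r\otimes P_{11}$, so it is at least as near as $P$. Therefore $\|P_{ii}-\bar P\|=O(\sqrt n/w)$ for all $i$. Keeping only the diagonal blocks in Eq. (11), we obtain

$$J_b(P,Q)\ge\|PB-BQ\|^2+\operatorname{tr}P_{11}L\ge J_a(\bar P)-O(n/w).$$

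Take $w$ large. □

### 3.3. From two matrices to two images

**Proposition 8.** *Fix $\beta$ and $\epsilon>0$. From a $\beta$-bounded instance of $J_b$ of dimension $n$, we can construct in polynomial time two square $\beta'$-bounded images of order $O(n)$, a size $k$, and a number $c_2=O(n)$, such that*

$$|J^{opt}(k)-2J_b^{opt}-c_2|\le\epsilon n .$$

*All constants depend only on $\beta,\epsilon$.*

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $\beta$. Choose an integer $c=O(1)$ such that

$$H_1=cI+2L-2(AA^T+BB^T),\qquad H_2=cI-2(A^TA+B^TB)$$

are diagonally dominant with positive diagonal. A symmetric integer matrix with this property is a sum of matrices $zz^T$ with $z=e_i\pm e_j$ or $z=e_i$. The number of terms is at most its trace. Thus $H_i=C_iC_i^T$, where $C_i$ is $O(1)$-bounded and has $O(n)$ columns. Pad $C_1$ and $C_2$ with zero columns to a common width $n'$.

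For a large integer $w$, take

$$X_1=\begin{pmatrix}2A&0\\0&wI\end{pmatrix},\qquad X_2=\begin{pmatrix}2B&C_1\\C_2^T&0\end{pmatrix},\qquad k=n+n'-m .$$

The discarded projectors then have rank $m$. For rank-$m$ projectors $\bar P,\bar Q$ on $\mathbb R^n$,

$$\|\bar PA-A\bar Q\|^2=\operatorname{tr}\bar PAA^T+\operatorname{tr}\bar QA^TA-2\|\bar PA\bar Q\|^2,$$

and likewise for $B$. Substitution in Eq. (1) gives

$$J(\bar P\oplus0,\ \bar Q\oplus0)=2J_b(\bar P,\bar Q)+2cm. \tag{12}$$

Put $c_2=2cm$. Then $J^{opt}(k)\le2J_b^{opt}+c_2=O(n)$.

Conversely, let $(P,Q)$ be optimal for the two images. We have $w^2\operatorname{tr}P_{22}\le\operatorname{tr}PF\le J(P,Q)$. Since $P$ is a projector,

$$\|P_{12}\|^2+\|P_{22}\|^2=\operatorname{tr}P_{22}=O(n/w^2).$$

Let $\bar P$ project onto the leading $m$ eigenvectors of $P_{11}$. Then $\bar P\oplus0$ is a nearest rank-$m$ projector to $P_{11}\oplus0$. Hence $\|P-(\bar P\oplus0)\|=O(\sqrt n/w)$. Define $\bar Q$ in the same way.

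Replacing $(P,Q)$ by $(\bar P\oplus0,\bar Q\oplus0)$ changes the error of $X_2$ by $O(n/w)$, because $\|X_2\|_{op}=O(1)$.

The image $X_1$ contains the large weight and needs a separate estimate. The upper left block of its residual is $Y-wP_{12}Q_{21}$, where

$$Y=2(P_{11}A+AQ_{11}-P_{11}AQ_{11}),\qquad\|Y\|_{op}=O(1).$$

The error of $X_1$ is therefore at least

$$\|Y\|^2-2w\|Y\|_{op}\|P_{12}\|\,\|Q_{21}\|\ge\|Y\|^2-O(n/w).$$

Moreover, $\|Y\|^2$ is within $O(n/w)$ of the error of $X_1$ at $(\bar P\oplus0,\bar Q\oplus0)$. Eq. (12) now gives $J^{opt}(k)\ge2J_b^{opt}+c_2-O(n/w)$. Take $w$ large. □

### 3.4. Proof of Theorem 5

By [3], there is an absolute $\theta>0$ for which the following is NP-hard. Given a graph $\Gamma$ with $\nu$ vertices and maximum degree at most 3, and a number $0\le b\le3\nu/2$, distinguish $\operatorname{uncut}(\Gamma)\le b$ from $\operatorname{uncut}(\Gamma)\ge b+\theta\nu$.

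Apply Propositions 6, 7 and 8 in order, each with $\epsilon=\theta/80$. All bounds on the matrices are now absolute constants. With $n=2\nu\Delta$, the accumulated error is at most $2\epsilon n+2\epsilon n+16\epsilon n$. Hence

$$\Big|J^{opt}(k)-2c_1-c_2-\tfrac{72}{25}\Delta\operatorname{uncut}(\Gamma)\Big|\le\tfrac12\theta\nu\Delta .$$

Set $\delta=2c_1+c_2+\frac{72}{25}\Delta b+\frac12\theta\nu\Delta$. In the first case $J^{opt}(k)\le\delta$. In the second case $J^{opt}(k)\ge\delta+\theta\nu\Delta$.

Let the final images be $\beta$-bounded. By Eq. (1), discarding one more direction on each side increases the error by at most $\|F\|_{op}+\|G\|_{op}\le4\beta^2$. In the second case, every $k'\le(1+\epsilon_0)k$ therefore satisfies

$$J^{opt}(k')\ge\delta+\theta\nu\Delta-4\beta^2\epsilon_0k .$$

Both $\delta$ and $k$ are $O(\nu\Delta)$. For a small absolute $\epsilon_0$, the right side exceeds $(1+\epsilon_0)\delta$. □

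## 4. Hardness for N images

We now show that the improvement in Theorem 1 must decay polynomially in $N$, under a standard conjecture. Represent a regular graph on $\nu$ vertices by its symmetric, doubly stochastic adjacency matrix $W$.

**Small-Set Expansion Hypothesis** [17]. For every $\eta>0$ there is $\mu>0$ such that it is NP-hard to distinguish the following cases.

- Yes: some set $S$ of size $\mu\nu$ has $\mathbf 1_S^TW\mathbf 1_S\ge(1-\eta)|S|$.
- No: every set $S$ of size $\mu\nu$ has $\mathbf 1_S^TW\mathbf 1_S\le\eta|S|$.

**Theorem 9.** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that, for every fixed $N>C^2$, no randomized polynomial-time algorithm approximates $J^{opt}$ for $N$ images within a factor $2-C/\sqrt N$.*

Gandhi and Kortsarz [9] derived a factor 2 from this hypothesis for the problem of selecting vertices that touch few edges. Here we must also control arbitrary subspaces, using only $N$ images.

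**A) Random images with a given variance pattern.** Let $n=\nu^2$ and $\hat W=W\otimes(\mathbf 1\mathbf 1^T/\nu)$, where $\mathbf 1\in\mathbb R^\nu$. This matrix is doubly stochastic, with entries at most $n^{-1/2}$. Let

$$(X_\ell)_{ij}=\pm\sqrt{\hat W_{ij}},$$

with independent uniform signs.

**Proposition 10.** *Let $b(X,Y)$ be any one of $X\otimes Y$, $XY^T$ and $X^TY$. For an absolute constant $C_0$,*

$$\mathbb E\Big\|\sum_{\ell=1}^N\big(b(X_\ell,X_\ell)-\mathbb E\,b(X_\ell,X_\ell)\big)\Big\|_{op}\le C_0\sqrt N .$$

*Proof.* We adapt the decoupling and moment argument used for random quantum expanders in [16]. The centered sum is a quadratic polynomial in the signs with no square terms. By the decoupling inequality [21, §6.1], its expected norm is at most $4\,\mathbb E\|Z\|_{op}$, where

$$Z=\sum_\ell b(X_\ell,X'_\ell)$$

and $X'$ is an independent copy of $X$.

For an integer $p\ge1$, the quantity $\operatorname{tr}(ZZ^T)^p$ is a polynomial in the signs with nonnegative coefficients. Replacing the signs by independent standard Gaussians cannot decrease its expectation.

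Expand the Gaussian expectation by Wick's formula. A term is specified by matrix indices, image labels $\ell_1,\dots,\ell_{2p}$, a pairing of the $2p$ factors from $X$, and a pairing of the $2p$ factors from $X'$. Paired factors must have equal matrix indices and equal labels. The coefficient of the term is nonnegative and does not depend on the labels.

For fixed pairings, at most $N^p$ label sequences are allowed. The expectation is thus at most $N^p$ times its value for $N=1$. Since $\|b(X,Y)\|_{op}\le\|X\|_{op}\|Y\|_{op}$, this gives

$$\mathbb E\operatorname{tr}(ZZ^T)^p\le N^p\,n^2\big(\mathbb E\|H\|_{op}^{2p}\big)^2, \tag{13}$$

where $H$ has independent centered Gaussian entries of variance $\hat W_{ij}$.

The variances sum to 1 in every row and column, and the largest standard deviation is $\sigma_*\le n^{-1/4}$. The theorem of Bandeira and van Handel [1] gives $\mathbb E\|H\|_{op}=O(1+\sigma_*\sqrt{\log n})$. Gaussian concentration gives

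$$\big(\mathbb E\|H\|_{op}^{2p}\big)^{1/(2p)}\le\mathbb E\|H\|_{op}+O(\sigma_*\sqrt p).$$

For $p=\lceil\log n\rceil$ the right side is $O(1)$. Taking $2p$-th roots in Eq. (13) yields $\mathbb E\|Z\|_{op}=O(\sqrt N)$. □

**B) Only the diagonals of the projectors matter.** We may assume that $s=\mu\nu$ is an integer and $s\ge2$. Put $m=s\nu$ and $k_1=k_2=n-m$.

We have $\mathbb EF=\mathbb EG=NI$. Also

$$\|PX_\ell Q\|^2=\langle\operatorname{vec}P,\ (X_\ell\otimes X_\ell)\operatorname{vec}Q\rangle,$$

and this has expectation $\sum_{ij}\hat W_{ij}P_{ii}Q_{jj}$. Rank-$m$ projectors have trace $m$ and norm $\sqrt m$. By Proposition 10 and Markov's inequality, with probability at least $0.9$ the following holds for all such $P,Q$ simultaneously:

$$\Big|\frac{J(P,Q)}N-2m+\sum_{ij}\hat W_{ij}P_{ii}Q_{jj}\Big|\le\frac{30C_0\,m}{\sqrt N}. \tag{14}$$

Rounding the image entries to polynomially many bits changes the left side by at most $m/\sqrt N$.

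**C) Proof of Theorem 9.** In the Yes case, let $P=Q=\operatorname{diag}(\mathbf 1_S)\otimes I$. The sum in Eq. (14) is at least $(1-\eta)m$.

In the No case, average the diagonals of $P$ and $Q$ over the $\nu$ copies of each vertex. This gives vectors $y,z\in[0,1]^\nu$, each with sum $s$, and the sum in Eq. (14) equals $\nu\,y^TWz$. By bilinearity it is at most $\nu\,\mathbf 1_S^TW\mathbf 1_{S'}$ for some sets $S,S'$ of size $s$.

A random $s$-subset of $S\cup S'$ contains any given one or two of its vertices with probability at least

$$\frac{s(s-1)}{2s(2s-1)}\ge\frac16 .$$

Every such subset has internal weight at most $\eta s$. Hence $\mathbf 1_S^TW\mathbf 1_{S'}\le6\eta s$, and the sum in Eq. (14) is at most $6\eta m$.

Take $\eta=1/\sqrt N$ and $x=(30C_0+7)/\sqrt N$. With probability at least $0.9$,

$$J^{opt}\le(1+x)Nm\ \text{ in the Yes case},\qquad J^{opt}\ge(2-x)Nm\ \text{ in the No case}.$$

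Since $(2-3x)(1+x)<2-x$, an algorithm with ratio $2-3x$ would distinguish the two cases in randomized polynomial time. The theorem follows with $C=90C_0+21$. □

## 5. Conclusion

The number of images governs how accurately the D-1 error can be computed. One image is solved exactly by the SVD. With two images, both the optimal error and the required subspace size are already NP-hard to approximate within a small constant factor. For every $N$, exchanging pairs of directions lowers the classical ratio 2 to $2-1/(10N)$. Under the assumptions of Theorem 9, no polynomial-time method lowers it by more than $O(1/\sqrt N)$.

Two quantitative questions remain. We have not determined the correct order between $1/N$ and $1/\sqrt N$. For two images, assuming P ≠ NP, we know only that the best ratio lies between $1+\epsilon_0$ and $1.95$, and we have not estimated $\epsilon_0$.
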